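# Convexifying regularization for elliptic inverse problems: the sharp Sobolev order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Sobolev penalties, taken with a large enough parameter, make the output least-squares functional for a diffusion coefficient convex. The coefficient is restricted only by $\lambda\le a\le\Lambda$, the domain is a box or a bounded $C^2$ domain in dimension $d\ge2$, and the source is bounded and nonzero. The misfit is measured in $L^2$ with bounded data, or in $H^1_0$ with Lipschitz, piecewise smooth data. Let $\gamma$ be the optimal Hölder exponent for scalar coefficients with these bounds. We prove that an $H^s$ penalty can restore convexity if $s>1-\gamma$, and cannot if $s<1-\gamma$, even together with total variation. In the plane the critical order is $1-\frac4\pi\arctan\sqrt{\lambda/\Lambda}$, and this order itself suffices for the $L^2$ misfit. The same threshold governs the Lipschitz continuity of the gradient of the convex energy least-squares functional.

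*Keywords:* Inverse problem; Parameter identification; Output least squares; Regularization; Convexity; Hölder exponent

## 1. Introduction

A basic problem in groundwater flow and heat conduction is to recover the coefficient $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega \tag{1}$$

from a measurement $z$ of the solution $u=F(a)$. Usually bounds $0<\lambda\le a\le\Lambda$ are known, and one minimizes a regularized version of an output least-squares functional,

$$J_0(a)=\frac12\int_\Omega|F(a)-z|^2\qquad\text{or}\qquad J_1(a)=\frac12\int_\Omega|\nabla(F(a)-z)|^2 .\tag{2}$$

An alternative, due to Zou [17] and Knowles [10], is the energy functional

$$\mathcal J(a)=\frac12\int_\Omega a\,|\nabla(F(a)-z)|^2, \tag{3}$$

which is convex.

Khan and Rouhani [9] based an iterative regularization scheme on the convexity of (3). At the end of their Section 2 they observe that output least squares also becomes convex when $\frac\epsilon2\|a\|_X^2$ is added, provided that $\epsilon$ exceeds a constant $\kappa$. Applied to (1), their framework needs the Hilbert space $X$ to embed in $L^\infty$. For $X=H^s$ this means $s>d/2$, which excludes discontinuous coefficients. Their remark concerns the size of $\kappa$, and it leaves a prior question open: *for which $s$ is $\kappa$ finite?*

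The main objective of this work is to answer that question. Let $\gamma\in(0,1)$ be the best Hölder exponent for solutions of $\nabla\cdot(a\nabla v)=0$, uniformly over scalar coefficients with $\lambda\le a\le\Lambda$. Put

$$s_*=1-\gamma .$$

Under the assumptions of Section 2, we show that $\kappa$ is finite for $s>s_*$ and infinite for $s<s_*$. The threshold is the same for both functionals in (2), for every nonzero bounded source and for all admissible data. In particular, for $d\ge2$ an $H^1$ penalty can always restore convexity, and an $L^2$ penalty never can. In the plane $\gamma$ is known from the work of Piccinini and Spagnolo [14]. There it follows that a Sobolev penalty which admits jumps can restore convexity exactly when $\Lambda/\lambda<3+2\sqrt2$.

The closest earlier results give sufficient conditions. Aßmann and Rösch [2] study $J_0$ with pointwise bounds and an $H^s$ penalty, and obtain second-order sufficient optimality conditions under a size condition on $s$. Alalabi, Bociu and Manns [1] derive Lipschitz and differentiability properties in Lebesgue norms of the coefficient from $W^{1,p}$ estimates for the state. Combined with the Sobolev embedding, such estimates cover $s\ge d/p$. In the plane the critical value of $p$ is $2/(1-\sqrt{\lambda/\Lambda})$ by [4, 11]. That route therefore stops at $s=1-\sqrt{\lambda/\Lambda}$, which is strictly larger than $s_*$. Convexity for large parameters on finite-dimensional sets of coefficients is proved for a related functional in [13], and the stability of $H^1$ output least squares in the plane is analyzed in [3]. We know of no earlier necessary condition on $s$.

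Our sufficiency proof combines Campanato's iteration with an inequality of Fefferman–Phong type [5, 15]. Most of the work lies in necessity. We show that a nearly worst-case singularity can be inserted into (1) so that it amplifies the state and the adjoint state with opposite signs. This requires no knowledge of $\gamma$ or of extremal coefficients.

Section 2 formulates the problem and collects the regularity estimates. Section 3 contains the main theorem and its proof, and Section 4 works out the planar case. We close with some remarks. The classical results that we use are stated in the Appendix.

## 2. Problem formulation and regularity estimates

Let $d\ge2$, and let $\Omega$ be a rectangular box or a bounded $C^2$ domain. Let $0<\lambda<\Lambda$, and let $f\in L^\infty(\Omega)$ with $f\not\equiv0$. We assume the following about the data:

- for $J_0$, that $z\in L^\infty(\Omega)$;
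- for $\mathcal J$ and $J_1$, that $z\in H^1_0(\Omega)\cap W^{1,\infty}(\Omega)$;
- for $J_1$, also that $z$ is $C^2$ on an open subset of full measure, as finite element interpolants are.

A *coefficient* is a measurable function with values in $[\lambda,\Lambda]$, and $\mathcal A$ is the set of coefficients on $\Omega$. For $0\le s\le1$, let $\|\cdot\|_s$ be any of the equivalent Hilbert norms of $H^s(\Omega)$. We write $\|\cdot\|$ for the $L^2$ norm, $B_t(x)$ for a ball, and $B_t=B_t(0)$. We consider the doubly regularized functional

$$J_j(a)+\frac\epsilon2\|a\|_s^2+\eta\,\mathrm{TV}(a),\qquad a\in\mathcal A\cap H^s(\Omega),\quad \epsilon,\eta\ge0, \tag{4}$$

where $j\in\{0,1\}$ and TV is the total variation.

We define $\gamma=\gamma(d,\Lambda/\lambda)$ as the supremum of those $\alpha\in(0,1)$ for which there is a constant $C$ such that

$$\int_{B_t}|\nabla v|^2\le C\,t^{d-2+2\alpha}\int_{B_1}|\nabla v|^2,\qquad 0<t\le1, \tag{5}$$

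for every coefficient $a$ and every solution of $\nabla\cdot(a\nabla v)=0$ in $B_1$. By Morrey's lemma and Caccioppoli's inequality, this is the optimal uniform Hölder exponent. Lemma A.1 gives $0<s_*=1-\gamma<1$.

Put $(v,w)_0=\int_\Omega vw$ and $(v,w)_1=\int_\Omega\nabla v\cdot\nabla w$. The map $F$ is smooth on an $L^\infty$ neighborhood of $\mathcal A$. For $u=F(a)$ and $h\in L^\infty(\Omega)$, the derivative $u'=DF(a)h$ and the adjoint state $q$ are the elements of $H^1_0(\Omega)$ with

$$\int_\Omega a\nabla u'\cdot\nabla v=-\int_\Omega h\nabla u\cdot\nabla v,\qquad \int_\Omega a\nabla q\cdot\nabla v=(u-z,v)_j \tag{6}$$

for all $v\in H^1_0(\Omega)$. Differentiating once more, as in [9, Section 2], we obtain

$$D^2J_j(a)(h,h)=(u',u')_j-2\int_\Omega h\nabla u'\cdot\nabla q,\qquad D^2\mathcal J(a)(h,h)=\int_\Omega a|\nabla u'|^2. \tag{7}$$

If $a_n\to a$ almost everywhere in $\mathcal A$ and $h$ is fixed, then $u$, $u'$ and $q$ converge in $H^1_0(\Omega)$, by the energy estimate and dominated convergence. Hence both expressions in (7) converge.

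We use the Morrey norms

$$[\mathbf g]_{\tau,D}=\sup_{x\in\mathbb R^d,\ 0<t\le1}t^{\tau-d/2}\|\mathbf g\|_{L^2(B_t(x)\cap D)},\qquad [\mathbf g]_\tau=[\mathbf g]_{\tau,\Omega}.$$

**Lemma 2.1.** *Let $s_*<\tau<1$, let $a$ be a coefficient, and consider the equation $-\nabla\cdot(a\nabla w)=g+\nabla\cdot\mathbf g$. The following estimates hold with constants independent of $a$.*

*(i) A solution in $B_1$ satisfies $[\nabla w]_{\tau,B_{1/2}}\le C(\|\nabla w\|_{L^2(B_1)}+\|g\|_\infty+[\mathbf g]_{\tau,B_1})$.*

*(ii) The solution $w\in H^1_0(\Omega)$ satisfies $\|w\|_\infty+[\nabla w]_\tau\le C(\|g\|_\infty+[\mathbf g]_\tau)$.*

*(iii) If $d=2$ and $\mathbf g=0$, there is $p\in(2,4)$ such that the solution $w\in H_0^1(\Omega)$ satisfies*

$$\Big(t^{-2}\int_{B_t(x)\cap\Omega}|\nabla w|^p\Big)^{1/p}\le C\,t^{-s_*}\|g\|_\infty\qquad(x\in\mathbb R^2,\ 0<t\le1).$$

**Proof.** (i) For use in (ii), we allow $a$ to be multiplied by a matrix field $B$ with $|B-I|\le\delta$. Normalize the sum on the right of the estimate to one. Fix $\tau'\in(s_*,\tau)$ and $x\in B_{3/4}$, and put $e(t)=\int_{B_t(x)}|\nabla w|^2$. For $T\le1/4$, let $v$ solve $\nabla\cdot(a\nabla v)=0$ in $B_T(x)$ with the boundary values of $w$. The energy estimate gives

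$$\int_{B_T(x)}|\nabla(w-v)|^2\le C\delta^2e(T)+CT^{d-2\tau}.$$

Applying (5) to $v$, we find

$$e(t)\le C\big((t/T)^{d-2\tau'}+\delta^2\big)e(T)+CT^{d-2\tau},\qquad t\le T.$$

For small $\delta$, Lemma A.3 yields $e(t)\le Ct^{d-2\tau}$.

(ii) Near a boundary point of a $C^2$ domain, flatten the boundary as a graph over its tangent plane and extend $w$ by odd reflection. In a small ball this produces an interior equation with $|B-I|\le\delta$. For a box, repeated reflections do the same with $B=I$. A finite covering, part (i) and the global energy estimate bound $[\nabla w]_\tau$. Morrey's lemma then bounds $\|w\|_\infty$.

(iii) For a $C^2$ domain we now flatten the boundary by a local conformal map, which is bi-Lipschitz by Kellogg's theorem. This keeps the coefficient scalar, with the same bounds, and keeps $g$ bounded. After reflection it suffices to treat interior discs. Let $\|g\|_\infty=1$ and $e(t)=\|\sqrt a\,\nabla w\|_{L^2(B_t(x))}$. On $B_t(x)$, the comparison function $v$ has no more weighted energy than $w$, and $\|\nabla(w-v)\|\le Ct^2$. The monotonicity in Lemma A.1 gives

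$$e(t/2)\le2^{-\gamma}e(t)+Ct^2.$$

Since $\gamma<2$, iteration gives $e(t)\le Ct^\gamma$. Lemma A.2 completes the proof. □

The next lemma is a form of the Fefferman–Phong inequality [5, 15]. We include a short proof.

**Lemma 2.2.** *Let $0<s\le1$, and let $w\ge0$ be a function on $\Omega$. Suppose that either $[w]_\tau\le1$ for some $\tau<s$, or $[w^{1+\theta}]_{(1+\theta)s}\le1$ for some $\theta\in(0,1)$. Then $\|hw\|\le C\|h\|_s$ for all $h\in H^s(\Omega)$.*

**Proof.** Extend $h$ to $\mathbb R^d$ and take its Littlewood–Paley decomposition $h=\sum_{i\ge0}h_i$, so that $\sum4^{is}\|h_i\|^2\le C\|h\|_s^2$. The Plancherel–Pólya inequality [16] states that $\sum_Q\sup_Q|h_i|^2\le C2^{id}\|h_i\|^2$, where $Q$ runs over the grid cubes of side $2^{-i}$. Hence, for every $v$ and $\tau$,

$$\|h_iv\|\le C2^{i\tau}[v]_\tau\|h_i\|.$$

Under the first hypothesis, we take $v=w$ and sum over $i$. Under the second, Hölder's inequality also gives $[w^{1-\theta}]_{(1-\theta)s}\le C$. For $i\le m$ we therefore have

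$$\int_\Omega w^2|h_i||h_m|\le\|h_iw^{1+\theta}\|\,\|h_mw^{1-\theta}\|\le C2^{-\theta s(m-i)}\big(2^{is}\|h_i\|\big)\big(2^{ms}\|h_m\|\big).$$

Summation over $i$ and $m$ proves the claim. □

## 3. The critical order of regularization

The following is our main result.

**Theorem 3.1.** *Let the assumptions of Section 2 hold, let $j\in\{0,1\}$ and let $0\le s\le1$. Then:*

*(a) If $s>s_*$, there is a constant $\kappa$ such that*

$$|D^2J_j(a)(h,h)|\le\kappa\|h\|_s^2\qquad\text{for all } a\in\mathcal A,\ h\in H^s(\Omega)\cap L^\infty(\Omega).$$

*Hence (4) is convex for $\epsilon\ge\kappa$, and strongly convex for $\epsilon>\kappa$.*

*(b) If $s<s_*$, then (4) is not convex for any $\epsilon,\eta\ge0$, even on the set of Lipschitz functions in $\mathcal A$.*

*(c) If $d=2$, then $s_*=1-\frac4\pi\arctan\sqrt{\lambda/\Lambda}$, and for $j=0$ the conclusion of (a) also holds at $s=s_*$.*

*(d) The derivative $D\mathcal J$ is Lipschitz continuous from $\mathcal A\cap H^s(\Omega)$ to $H^s(\Omega)^*$ if $s>s_*$, and also at $s=s_*$ if $d=2$. It is not Lipschitz continuous if $s<s_*$.*

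We need four lemmas for the negative statements. The first finds a point where the state and the adjoint state have independent gradients. The second provides coefficients that amplify a gradient at almost the largest possible rate. The third inserts such a coefficient at that point, and the fourth evaluates (7) on a laminated perturbation.

**Lemma 3.2.** *There are $\bar a\in\mathcal A$ and a ball in $\Omega$ with the following properties. On the ball, $\bar a$ equals a constant $a_0\in(\lambda,\Lambda)$, and the corresponding state $\bar u$ and adjoint state $\bar q$ are of class $C^{1,1/2}$. At its center, $\nabla\bar u$ and $\nabla\bar q$ are linearly independent.*

**Proof.** It suffices to find $a\in\mathcal A$ with $\nabla u\wedge\nabla q\ne0$ on a set of positive measure. Indeed, this property persists when $a$ is approximated closely enough by piecewise constant functions on grids, with values in $(\lambda,\Lambda)$. We then choose a suitable point inside a cell, and for $j=1$ inside the set where $z$ is $C^2$. Interior $W^{2,p}$ estimates give the regularity.

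Suppose therefore that $\nabla u\wedge\nabla q=0$ almost everywhere for every $a\in\mathcal A$. Take $a\equiv c\in(\lambda,\Lambda)$. Since $f\not\equiv0$, there is a ball $U\Subset\Omega$ such that $\nabla u\ne0$ on $\overline U$ and $u,q\in W^{2,p}(U)$ for all $p<\infty$. On $U$ we have $\nabla q=\vartheta\nabla u$ with $\vartheta\in W^{1,p}(U)$. Differentiating the assumed identity in a direction $h\in C_c^\infty(U)$ gives

$$\nabla u\wedge(\nabla q'-\vartheta\nabla u')=0\quad\text{in }U, \tag{8}$$

where $q'$ is the derivative of $q$.

Let $G$ be the Dirichlet Green function of $-\Delta$ in $\Omega$. Put $G_1=G$ and $G_0(x,y)=\int_\Omega G(x,w)G(w,y)\,dw$. By (6),

$$u'(x)=-\frac1c\int h\,\nabla_yG\cdot\nabla u\,dy,\qquad q'(x)=-\frac1c\int h\Big(\nabla_yG\cdot\nabla q+\frac1c\nabla_yG_j\cdot\nabla u\Big)dy .$$

Write $K_j=\nabla_x\nabla_yG_j$. We evaluate (8) at $x$ and let $h$ concentrate at $y\ne x$. For $\nu\perp\nabla u(x)$ this gives

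$$\big(\vartheta(y)-\vartheta(x)\big)\,\nu\cdot K_1(x,y)\nabla u(y)+c^{-1}\nu\cdot K_j(x,y)\nabla u(y)=0. \tag{9}$$

On $U\times U$, the kernels $G_1$ and $G_0$ differ by smooth functions from the fundamental solutions of $-\Delta$ and $\Delta^2$. Let $\Psi$ be the first of these, let $S$ be the area of the unit sphere, and write $y=x+t\omega$ with $|\omega|=1$. Up to smooth terms,

$$K_1=\frac{I-d\,\omega\otimes\omega}{S\,t^d},\qquad K_0=\frac12\Psi(t)\,I-\frac{t^{2-d}}{2S}\,\omega\otimes\omega .$$

Put $P(\omega)=(\nu\cdot\omega)(\omega\cdot\nabla u(x))$. Since $\nu\cdot\nabla u(y)=O(t^{1/2})$, we have, as $t\to0$,

$$\nu\cdot K_1\nabla u(y)=-\frac dS\,t^{-d}\big(P(\omega)+o(1)\big),\qquad \nu\cdot K_0\nabla u(y)=-\frac{t^{2-d}}{2S}\big(P(\omega)+o(1)\big)+c_0, \tag{10}$$

where $c_0$ does not depend on $t$ or $\omega$.

If $j=1$, choose $\nu$ and $\omega$ with $P(\omega)\neq0$. Then (9) and (10) force $\vartheta(y)-\vartheta(x)=-1/c$ for small $t$, which contradicts the continuity of $\vartheta$.

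If $j=0$, they give $\vartheta(x+t\omega)-\vartheta(x)=O(t^2)$ for every $\omega$ that is neither parallel nor orthogonal to $\nabla u(x)$. Thus $\nabla\vartheta=0$ wherever $\vartheta$ is differentiable, and so $\vartheta$ is constant. Now (9) reads $\nu\cdot K_0\nabla u(y)=0$. By (10), $P$ is then independent of $\omega$, which is false for $\nu\ne0$. □

From now on the center of this ball is the origin, and

$$\xi=\nabla\bar u(0),\qquad\zeta=\nabla\bar q(0).$$

Let $\mathcal E$ be the space of curl-free fields in $L^2(\mathbb R^d;\mathbb R^d)$. For a coefficient $b$ on $\mathbb R^d$ and $\mathbf g\in L^2$, let $\Gamma_b\mathbf g$ be the unique $E\in\mathcal E$ with $\nabla\cdot(bE-\mathbf g)=0$. The operator $\Gamma_b$ is self-adjoint, has norm at most $1/\lambda$, and satisfies

$$\Gamma_b-\Gamma_c=\Gamma_c(c-b)\Gamma_b=\Gamma_b(c-b)\Gamma_c. \tag{11}$$

If $b=a_0$ outside a bounded set and $e\in\mathbb R^d$, we define

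$$V_be=e-\Gamma_b\big((b-a_0)e\big),\qquad W_be=\Gamma_b(V_be-e).$$

These are gradient fields with $\nabla\cdot(bV_be)=0$ and $\nabla\cdot(bW_be-V_be)=0$. For two such coefficients,

$$V_ce-V_be=-\Gamma_b\big((c-b)V_ce\big)=-\Gamma_c\big((c-b)V_be\big). \tag{12}$$

For $0<r\le1/2$, let $\mathcal P_r$ be the set of coefficients that equal $a_0$ on $B_r$ and outside $B_1$. If $b\in\mathcal P_r$, then $V_be$ and $W_be$ are harmonic in both of these regions. We define matrices $L_b$ and $L'_b$ by

$$L_be=(V_be)(0),\qquad L_b'e=(W_be)(0).$$

**Lemma 3.3.** *For every $\sigma\in(0,s_*)$ there are arbitrarily small $r>0$ and $b\in\mathcal P_r$ with $|L_b|\ge r^{-\sigma}$.*

**Proof.** Suppose not. Then

$$|L_b|\le Cr^{-\sigma}\qquad\text{for all } 0<r\le1/2,\ b\in\mathcal P_r. \tag{13}$$

We shall deduce (5) with $\alpha=1-\sigma>\gamma$, which is impossible. Let $\chi_D$ denote multiplication by the indicator function of $D$, and put

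$$N(r)=\sup_b\big\|\chi_{B_1^c}\Gamma_b\chi_{B_r}\big\|,$$

where the supremum of the operator norms is taken over all coefficients on $\mathbb R^d$. The function $N$ is nondecreasing and bounded. By (11), changing $b$ inside $B_r$, or outside $B_1$, changes the norm by at most a factor $\Lambda/\lambda$. Up to a constant, it is therefore enough to consider $b\in\mathcal P_r$. Fix such a $b$, with $r\le1/8$, and let $0<\delta<1/4$.

*Step 1: thin shells.* Let $p$ be the exponent in Lemma A.2, and put $\theta=\frac12-\frac1p$. If $\mathbf g$ is supported in $B_r$, then Hölder's inequality, Lemma A.2 and scaling give

$$\|\Gamma_b\mathbf g\|_{L^2(B_{1+\delta}\setminus B_1)}\le C\delta^\theta\|\Gamma_b\mathbf g\|_{L^2(B_{1/2}^c)}\le C\delta^\theta N(2r)\|\mathbf g\|.$$

If $\mathbf g$ is supported outside $B_1$, the same argument and self-adjointness give

$$\|\Gamma_b\mathbf g\|_{L^2(B_r\setminus B_{(1-\delta)r})}\le C\delta^\theta\|\Gamma_b\mathbf g\|_{L^2(B_{2r})}\le C\delta^\theta N(2r)\|\mathbf g\|.$$

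Consequently,

$$\big\|\chi_{B_1^c}\Gamma_b\chi_{B_r}\big\|\le C\delta^\theta N(2r)+\big\|\chi_{B_{1+\delta}^c}\Gamma_b\chi_{B_{(1-\delta)r}}\big\|. \tag{14}$$

*Step 2: a distant perturbation.* Let $\mathbf g$ be supported in $B_{(1-\delta)r}$ with $\|\mathbf g\|=1$, and put $E=\Gamma_b\mathbf g$. Let $e$ be a unit vector. The field $V_be-e$ is harmonic outside $B_1$ and bounded in $L^2$. Hence there is $R\ge2$, depending only on $d,\lambda,\Lambda$, such that $|V_be-e|\le1/(2d)$ on $U=B_{2R}\setminus B_R$.

Let $h$ equal the sign of $E\cdot V_be$ on $U$, and zero elsewhere. Put $c=b+th$, where $0<t\le\min(a_0-\lambda,\Lambda-a_0)$. For $y\in B_{(1-\delta)r}$, both $b$ and $c$ equal $a_0$ on $B_{\delta r}(y)$ and outside $B_{2R+1}(y)$. After translation and dilation, (13) gives

$$|V_be(y)|+|V_ce(y)|\le C_\delta r^{-\sigma}.$$

By (12), it follows that

$$t\Big|\int_Uh\,E\cdot V_ce\Big|=\Big|\int\mathbf g\cdot(V_ce-V_be)\Big|\le C_\delta r^{d/2-\sigma}.$$

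Also $\|V_ce-V_be\|\le Ct$ by (12), and $\|E\|_{L^2(U)}\le N(r)$. Therefore

$$\int_U|E\cdot V_be|\le C_\delta t^{-1}r^{d/2-\sigma}+CtN(r).$$

Summing over the coordinate vectors $e$, and using the choice of $R$, we obtain

$$\|E\|_{L^1(U)}\le C_\delta t^{-1}r^{d/2-\sigma}+CtN(r). \tag{15}$$

Consider now the Hilbert space of square integrable harmonic fields on the exterior of $B_1$. Restriction to $L^2(B_{1+\delta}^c)$ is compact, as expansion in spherical harmonics shows. Restriction to $L^1(U)$ is injective, by analyticity. The usual weak compactness argument therefore gives

$$\|E\|_{L^2(B_{1+\delta}^c)}\le\delta\|E\|_{L^2(B_1^c)}+C_\delta'\|E\|_{L^1(U)}.$$

We insert (15) and choose $t$ small in terms of $\delta$. The last term of (14) is then at most $2\delta N(r)+C_\delta r^{d/2-\sigma}$.

*Step 3: iteration.* We have shown that

$$N(r)\le C\delta^\theta N(2r)+C_\delta r^{d/2-\sigma},\qquad r\le1/8,$$

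with $C$ independent of $\delta$. Choosing $\delta$ so that $C\delta^\theta2^{d/2}\le1/2$ and iterating, we find $N(r)\le Cr^{d/2-\sigma}$.

Finally, let $b$ be any coefficient and let $\nabla\cdot(b\nabla v)=0$ in $B_2$. For $\mathbf g$ supported in $B_r$, write $\Gamma_b\mathbf g=\nabla w$. Normalize $v$ and $w$ to have mean zero on $B_2\setminus B_1$, and take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. Testing the equation for $w$ with $\chi v$, and the equation for $v$ with $\chi w$, we get

$$\int\mathbf g\cdot\nabla v=\int_{B_2\setminus B_1}b\,\nabla\chi\cdot(v\nabla w-w\nabla v).$$

By Poincaré's inequality, $\|\nabla v\|_{L^2(B_r)}\le CN(r)\|\nabla v\|_{L^2(B_2)}$. After rescaling, this is (5) with $\alpha=1-\sigma$. □

Put $\beta=\gamma/4$, and fix $\tau\in(s_*,s_*+\beta)$, so that $\tau+\beta<1$. Given $b\in\mathcal P_r$ and a small $\mu>0$, we set

$$\rho=\mu^{2/\beta},\qquad\ell=\mu\rho r,\qquad M=r^{-\tau},\qquad a(x)=\begin{cases}b(x/\rho),&x\in B_\rho,\\ \bar a(x),&x\in\Omega\setminus B_\rho.\end{cases} \tag{16}$$

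Let $u$ and $q$ be the state and the adjoint state of $a$, and put

$$X=L_b\xi,\qquad Y=L_b\zeta+jL_b'\xi.$$

In the next two lemmas, the constants and the required smallness of $\mu$ are independent of $b$ and $r$.

**Lemma 3.4.** *We have $|L_b|+|L_b'|\le CM$ and*

$$\|\nabla u-X\|_{L^2(B_\ell)}+\|\nabla q-Y\|_{L^2(B_\ell)}\le C\mu M\ell^{d/2}.$$

**Proof.** Let $|e|=1$. We apply Lemma 2.1(i) first to $V_be$ on $B_2$, and then to $W_be$ on $B_1$. Both fields thus have $L^2(B_r)$ norm at most $CMr^{d/2}$. Since they are harmonic in $B_r$, they are bounded by $CM$ at the origin, and they oscillate by at most $C\mu M$ on $B_{\mu r}$.

Define $\phi$ and $\psi$ on $\mathbb R^d$ by

$$\nabla\phi(x)=(V_b\xi)(x/\rho)-\xi,\qquad\nabla\psi(x)=(V_b\zeta+jW_b\xi)(x/\rho)-\zeta.$$

With $b_\rho=b(\cdot/\rho)$, they satisfy

$$\nabla\cdot\big(b_\rho\nabla\phi+(b_\rho-a_0)\xi\big)=0,\qquad\nabla\cdot\big(b_\rho\nabla\psi+(b_\rho-a_0)\zeta-j\nabla\phi\big)=0 .$$

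They are harmonic outside $B_\rho$, and $\|\nabla\phi\|+\|\nabla\psi\|\le C\rho^{d/2}\le C\rho$.

Fix a smooth cutoff $\chi$, supported in the ball of Lemma 3.2, that equals one near the origin. After subtracting constants, $\phi$, $\psi$ and their gradients are $O(\rho)$ on a fixed annulus containing the support of $\nabla\chi$. The functions

$$w_1=u-\bar u-\chi\phi,\qquad w_2=q-\bar q-\chi\psi$$

belong to $H^1_0(\Omega)$ and solve

$$\begin{aligned}-\nabla\cdot(a\nabla w_1)&=\nabla\cdot\big((a-\bar a)(\nabla\bar u-\xi)\big)+g_1,\\ -\nabla\cdot(a\nabla w_2)&=\nabla\cdot\big((a-\bar a)(\nabla\bar q-\zeta)-j\nabla w_1\big)+(1-j)(u-\bar u)+g_2,\end{aligned}$$

where $\|g_1\|_\infty+\|g_2\|_\infty\le C\rho$.

The indicator function of $B_\rho$ has Morrey norm $[\,\cdot\,]_t\le C\rho^t$ for $0<t<1$. Hence the two fields containing $a-\bar a$ have $[\,\cdot\,]_\tau$ norm at most $C\rho^{\tau+1/2}$. Moreover, $-\nabla\cdot(a\nabla(u-\bar u))=\nabla\cdot((a-\bar a)\nabla\bar u)$. So Lemma 2.1(ii), with exponent $\tau+\beta$, gives $\|u-\bar u\|_\infty\le C\rho^{\tau+\beta}$. Applying Lemma 2.1(ii) with exponent $\tau$, first to $w_1$ and then to $w_2$, we obtain

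$$[\nabla w_1]_\tau+[\nabla w_2]_\tau\le C\rho^{\tau+\beta}.$$

On $B_\ell$ we have

$$\nabla u=(V_b\xi)(x/\rho)+(\nabla\bar u-\xi)+\nabla w_1.$$

The first term differs from $X$ by at most $C\mu M$, and the second is $O(\rho^{1/2})=O(\mu)$. The root mean square of the third over $B_\ell$ is at most $C\ell^{-\tau}\rho^{\tau+\beta}=C\mu^{2-\tau}M$. This proves the estimate for $u$. The estimate for $q$ follows in the same way. □

**Lemma 3.5.** *For every unit vector $k$ there is a nonzero $h\in C_c^\infty(B_\ell)$ such that $\|h\|_s\le C(\mu\ell)^{-s}\|h\|$ and*

$$\frac{D^2J_j(a)(h,h)}{\|h\|^2}=\frac2{a_0}(k\cdot X)\Big(k\cdot Y+\frac j{2a_0}\,k\cdot X\Big)+O(\mu M^2),$$

$$\frac{D^2\mathcal J(a)(h,h)}{\|h\|^2}=\frac{(k\cdot X)^2}{a_0}+O(\mu M^2).$$

**Proof.** Fix a nonzero $\chi\in C_c^\infty(B_1)$, and put

$$\Phi(x)=\mu\ell\,\chi(x/\ell)\sin\frac{k\cdot x}{\mu\ell},\qquad h=k\cdot\nabla\Phi,\qquad\mathbf r=\nabla\Phi-hk.$$

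For small $\mu$ we have $|h|\le C$, $|\mathbf r|\le C\mu$ and $c\ell^d\le\|h\|^2\le C\ell^d$. Also $\|\nabla h\|\le C(\mu\ell)^{-1}\|h\|$, so the bound on $\|h\|_s$ follows by interpolation.

Let $\tilde u=-a_0^{-1}(k\cdot X)\Phi$. Since $a=a_0$ on $B_\ell$,

$$a\nabla\tilde u+h\nabla u=\big[X(k\cdot\nabla\Phi)-k(X\cdot\nabla\Phi)\big]+k(X\cdot\mathbf r)-(k\cdot X)\mathbf r+h(\nabla u-X).$$

The field in square brackets is divergence free. By Lemma 3.4, the remaining terms have $L^2$ norm at most $C\mu M\|h\|$. Comparison with (6) gives $\|\nabla(u'-\tilde u)\|\le C\mu M\|h\|$. Hence

$$\big\|\nabla u'+a_0^{-1}(k\cdot X)hk\big\|+\|u'\|\le C\mu M\|h\|.$$

Lemma 3.4 also gives $\|h\nabla q-hY\|\le C\mu M\|h\|$. Substitution in (7) proves both formulas. □

**Proof of Theorem 3.1.** (a) Choose $\tau\in(s_*,s)$. Lemma 2.1(ii) bounds $\|u\|_\infty$ and $[\nabla u]_\tau$, uniformly over $\mathcal A$. A second application, with $g=u-z$ if $j=0$ and $\mathbf g=\nabla z-\nabla u$ if $j=1$, bounds $[\nabla q]_\tau$. Lemma 2.2 now gives

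$$\|h\nabla u\|+\|h\nabla q\|\le C\|h\|_s. \tag{17}$$

Since $\|\nabla u'\|\le\lambda^{-1}\|h\nabla u\|$, the bound on $D^2J_j$ follows from (7). Convexity follows by restricting (4) to segments, because TV is convex.

(b) Let $s<s_*$. We claim that for every $K>0$ there are $a\in\mathcal A$ and a nonzero $h\in C_c^\infty(\Omega)$ with

$$D^2J_j(a)(h,h)<-K\|h\|_s^2,\qquad D^2\mathcal J(a)(h,h)>K\|h\|_s^2. \tag{18}$$

Choose $\sigma<s_*<\tau$ close to $s_*$, and put $\delta=\tau-\sigma$. Take $r$ and $b$ from Lemma 3.3, and set $\mu=r^{5\delta}$. Choose a unit vector $k$ such that $l=L_b^Tk$ has length $|L_b|$, and put

$$m=j\Big((L_b')^Tk+\frac{l}{2a_0}\Big).$$

Then $|l|\ge r^\delta M$ and $|l|+|m|\le CM$.

Let $Q$ be an orthogonal matrix. Replacing $b$ by $b(Q\,\cdot)\in\mathcal P_r$ replaces $L_b$ and $L_b'$ by $Q^TL_bQ$ and $Q^TL_b'Q$. We apply (16) to this coefficient and use Lemma 3.5 with the direction $Q^Tk$. The two leading terms become

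$$\frac2{a_0}(l\cdot Q\xi)\big(l\cdot Q\zeta+m\cdot Q\xi\big)\qquad\text{and}\qquad\frac1{a_0}(l\cdot Q\xi)^2. \tag{19}$$

By Lemma 3.2, there are orthonormal vectors $e_1,e_2$ with $\xi=|\xi|e_1\neq0$ and $\zeta=\zeta_1e_1+\zeta_2e_2$, where $\zeta_2>0$. Let $n=l/|l|$, and let $n'$ be a unit vector orthogonal to $n$. For an angle $\theta$, choose $Q$ with

$$Qe_1=n'\cos\theta+n\sin\theta,\qquad Qe_2=\pm(n\cos\theta-n'\sin\theta).$$

Then

$$l\cdot Q\xi=|l||\xi|\sin\theta,\qquad l\cdot Q\zeta+m\cdot Q\xi=\pm\zeta_2|l|+|\xi|\,m\cdot n'+O(M|\theta|).$$

We choose the sign $\pm$ so that $\big|\pm\zeta_2|l|+|\xi|\,m\cdot n'\big|\ge\zeta_2|l|$. We then take $|\theta|=c|l|/M$, with $c$ so small that the error term is at most $\zeta_2|l|/2$. Finally, we choose the sign of $\theta$ so that the two factors have opposite signs.

The first expression in (19) is now at most $-c|l|^3/M\le-cr^{3\delta}M^2$. The second is at least $c|l|^4/M^2\ge cr^{4\delta}M^2$. The errors in Lemma 3.5 are $O(r^{5\delta}M^2)$. Since $\mu\ell=r^{1+10\delta(1+1/\beta)}$, for small $r$ we conclude that

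$$\min\big\{-D^2J_j(a)(h,h),\ D^2\mathcal J(a)(h,h)\big\}\ge c\,r^{\,4\delta-2\tau+2s(1+10\delta(1+1/\beta))}\,\|h\|_s^2 .$$

As $\sigma,\tau\to s_*$, the exponent tends to $2(s-s_*)<0$. We fix $\sigma$ and $\tau$ so that it is negative, and let $r\to0$ along the values given by Lemma 3.3. This proves (18).

By the continuity noted after (7), we may replace $a$ in (18) by a function in $C^\infty(\overline\Omega)$ with values in a compact subinterval of $(\lambda,\Lambda)$. Take $K=\epsilon+1$, and put

$$a_n=a+n^{-1}\operatorname{dist}(n^2x_1,\mathbb Z).$$

These functions are Lipschitz, converge uniformly to $a$, and satisfy $|\nabla a_n|\ge n-C$ almost everywhere. For large $n$, the function $t\mapsto\mathrm{TV}(a_n+th)$ is smooth near zero. Its second derivative at zero is at most

$$\int_\Omega\frac{|\nabla h|^2}{|\nabla a_n|}\longrightarrow0.$$

Thus, for large $n$, the functional (4) has a negative second derivative at $t=0$ along $a_n+th$. These coefficients lie in $\mathcal A$ for small $|t|$, so (4) is not convex.

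(c) The formula for $s_*$ follows from Lemma A.1. For $j=0$, both $u$ and $q$ solve equations with uniformly bounded right-hand sides. Lemma 2.1(iii) verifies the second hypothesis of Lemma 2.2, up to a constant, with $s=s_*$ and $\theta=p/2-1$. Hence (17) holds at $s=s_*$, and we conclude as in (a).

(d) In the stated ranges we have $\|h\nabla u\|\le C\|h\|_s$. By [9, Section 2],

$$D\mathcal J(a)h=\frac12\int_\Omega h\big(|\nabla z|^2-|\nabla u|^2\big),$$

and this functional is therefore bounded on $H^s(\Omega)$. By (7), $|D^2\mathcal J(a)(h_1,h_2)|\le C\|h_1\|_s\|h_2\|_s$ for bounded $h_1,h_2\in H^s(\Omega)$. Integration along segments gives Lipschitz continuity.

Now let $s<s_*$. A Lipschitz constant $K$ would give $D^2\mathcal J(a)(h,h)\le K\|h\|_s^2$ for the smooth coefficients found in (b). This contradicts (18), which we may use with $j=0$. □

## 4. The planar case

The indicator function of a smooth proper subdomain belongs to $H^s$ exactly when $s<1/2$. Since $\tan(\pi/8)=\sqrt2-1$, Theorem 3.1 has the following consequence.

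**Corollary 4.1.** *Let $d=2$ and $j\in\{0,1\}$, and let the assumptions of Section 2 hold. There are $s\in[0,1/2)$ and $\epsilon,\eta\ge0$ for which (4) is convex if and only if $\Lambda/\lambda<3+2\sqrt2$.*

The table compares $s_*$ with the limit of the approach through gradient integrability. The decimal entries are rounded values of the two formulas.

| $\Lambda/\lambda$ | $2$ | $3$ | $4$ | $3+2\sqrt2$ | $10$ | $100$ |
|---|---|---|---|---|---|---|
| $s_*$ | $0.216$ | $1/3$ | $0.410$ | $1/2$ | $0.610$ | $0.873$ |
| $1-\sqrt{\lambda/\Lambda}$ | $0.293$ | $0.423$ | $1/2$ | $0.586$ | $0.684$ | $0.900$ |

Consider the test problem of [9, Section 4]. The domain is the unit square, the exact coefficient is $1+xy^2$, and the data are $z=xy(1-x)(1-y)$. Suppose that we impose the bounds $1\le a\le3$. Then $J_0+\frac\epsilon2\|\cdot\|_s^2$ is convex for some $\epsilon$ if and only if $s\ge1/3$.

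The convergence analysis of [9] assumes an operator that is Lipschitz continuous in the norm of the underlying Hilbert space. In this example, $D\mathcal J$ has that property in $H^s$ if and only if $s\ge1/3$. It therefore holds in spaces that contain discontinuous coefficients, although it fails in $L^2$.

## 5. Concluding remarks

We identified the critical Sobolev order for convexifying output least squares as one minus the optimal Hölder exponent of the state equation. Lemma 3.5 also shows why the energy functional behaves differently. On laminated perturbations its second derivative is, to leading order, a square. For output least squares it is a product of two factors, which a suitable coefficient makes large and of opposite sign.

We have not decided the case $s=s_*$ for $J_1$, or for any of the functionals when $d\ge3$. In those dimensions the theorem identifies the threshold with $1-\gamma$ but does not evaluate $\gamma$; see [8] for recent work on the corresponding exponent for matrix coefficients. Finally, part (b) concerns convexity on the whole admissible set. It does not exclude convexity near a particular minimizer, or on a subset defined by further a priori bounds.

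## Appendix

We recall the following results. Throughout, $a$ is a scalar coefficient with values in $[\lambda,\Lambda]$.

**Lemma A.1** ([7, Chapter 8], [14]). *We have $0<\gamma<1$ for every $d\ge2$. If $d=2$, then $\gamma=\frac4\pi\arctan\sqrt{\lambda/\Lambda}$, and for every solution of $\nabla\cdot(a\nabla v)=0$ in a disc centered at the origin, the function $t^{-2\gamma}\int_{B_t}a|\nabla v|^2$ is nondecreasing.*

Positivity of $\gamma$ is the De Giorgi–Nash theorem. In the plane, the weighted Wirtinger inequality of [14] gives, with $c$ the $a$-weighted mean of $v$ on $\partial B_t$,

$$\int_{B_t}a|\nabla v|^2=\int_{\partial B_t}a(v-c)\,\partial_\nu v\le\frac t{2\gamma}\int_{\partial B_t}a|\nabla v|^2,$$

which is the stated monotonicity. The exponent is attained by a homogeneous solution for the four-quadrant checkerboard. Adding dummy variables to this solution shows that $\gamma<1$ for $d\ge3$.

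**Lemma A.2** ([12]). *There are $p\in(2,4)$ and $C$, depending only on $d,\lambda,\Lambda$, such that every solution of $-\nabla\cdot(a\nabla w)=g$ in $B_{2t}$ satisfies*

$$\Big(t^{-d}\int_{B_t}|\nabla w|^p\Big)^{1/p}\le C\Big(t^{-d}\int_{B_{2t}}|\nabla w|^2\Big)^{1/2}+Ct\|g\|_\infty .$$

**Lemma A.3** ([6, Chapter III, Lemma 2.1]). *Let $e\ge0$ be nondecreasing, let $0<\beta<\alpha$, and suppose that*

$$e(t)\le A\big((t/T)^\alpha+\delta\big)e(T)+BT^\beta\qquad\text{for } 0<t\le T\le T_0.$$

*If $\delta$ is small enough in terms of $A,\alpha,\beta$, then $e(t)\le C\big((t/T_0)^\beta e(T_0)+Bt^\beta\big)$, where $C$ depends only on $A,\alpha,\beta$.*

## References

[1] A. Alalabi, L. Bociu, P. Manns, Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$, arXiv:2606.17788 (2026).

[2] U. Aßmann, A. Rösch, Identification of an unknown parameter function in the main part of an elliptic partial differential equation, Z. Anal. Anwend. 32 (2013) 163–178.

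[3] G. Chavent, K. Kunisch, The output least squares identifiability of the diffusion coefficient from an $H^1$-observation in a 2-D elliptic equation, ESAIM Control Optim. Calc. Var. 8 (2002) 423–440.

[4] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003) 889–909.

[5] C. Fefferman, The uncertainty principle, Bull. Amer. Math. Soc. 9 (1983) 129–206.

[6] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.

[7] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[8] A. Guerra, On the sharp Hölder exponent in the De Giorgi–Nash–Moser theory, arXiv:2606.28244 (2026).

[9] A.A. Khan, B.D. Rouhani, Iterative regularization for elliptic inverse problems, Comput. Math. Appl. 54 (2007) 850–860.

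[10] I. Knowles, Parameter identification for elliptic problems, J. Comput. Appl. Math. 131 (2001) 175–194.

[11] F. Leonetti, V. Nesi, Quasiconformal solutions to certain first order systems and the proof of a conjecture of G.W. Milton, J. Math. Pures Appl. 76 (1997) 109–124.

[12] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963) 189–206.

[13] S.P. Nainggolan, J.F.T. Rabago, H. Notsu, Numerical methods for diffusion coefficient recovery, arXiv:2602.01656 (2026).

[14] L.C. Piccinini, S. Spagnolo, On the Hölder continuity of solutions of second order elliptic equations in two variables, Ann. Scuola Norm. Sup. Pisa 26 (1972) 391–402.

[15] E. Sawyer, R.L. Wheeden, Weighted inequalities for fractional integrals on Euclidean and homogeneous spaces, Amer. J. Math. 114 (1992) 813–874.

[16] H. Triebel, Theory of Function Spaces, Birkhäuser, 1983.

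[17] J. Zou, Numerical methods for elliptic inverse problems, Int. J. Comput. Math. 70 (1998) 211–232.
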